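\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wind}{\mathrm{wind}}
\renewcommand{\Re}{\mathrm{Re}\,}

\title{\textbf{On continuation of stabilizing feedback with two bounded inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Suppose that a control system has two inputs, confined to a compact convex neighbourhood of zero. Suppose also that its linearization $(A,B)$ is controllable with $\mathrm{rank}(B\;AB)=4$, and that a branch of steady states leads from the origin past the input bound. Consider the static state feedbacks that render the origin globally asymptotically and locally exponentially stable, in the compact-open $C^1$ topology. We show that this space is either empty or has infinitely many components. The latter occurs for a generic stable \textit{linear} system with two inputs and at least four states. A winding number separates infinitely many components, and for these linear systems it takes precisely the even values. In contrast, for any stable linear system, the feedbacks that admit a convex Lyapunov function form a path-connected set. We draw consequences for policy gradient methods with smooth neural policies.
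\end{abstract}

\section{Introduction}
From Nyquist's criterion onwards, \textit{winding numbers} have helped to decide what feedback can achieve. In this work one appears in the space of all state feedbacks that stabilize a single, possibly linear, system. We ask if two such feedbacks can be deformed into one another without giving up stability on the way. Let us first recall where this question comes from.

Without control, it is an instance of Conley's \textit{continuation} problem~\cite{conley}. Jongeneel \& Schwan showed that vector fields with convex Lyapunov functions can be joined through globally asymptotically stable vector fields~\cite{js}. Jongeneel removed convexity on the level of semiflows~\cite{twist}. Kvalheim then proved that the space of such vector fields on $\R^n$ is path-connected for $n\neq4,5$, and that those with a hyperbolic equilibrium form a weakly contractible space for every $n$~\cite{kvalheim}; see also~\cite[Cor.~3.3]{morse}.

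These homotopies alter the entire vector field, which a controller cannot do. The distinction matters for the application to policy gradient methods put forward in~\cite{js}, where one needs a curve of stabilizing \textit{feedbacks} and the plant stays fixed. For a linear plant the stabilizing linear state feedbacks are connected~\cite{bu}, a fact that underlies much of policy optimization~\cite{hu}. Disconnected sets are known to arise when information is restricted, as in decentralized control~\cite{feng} and output feedback~\cite{zheng}. For nonlinear policies, Chen \& Agazzi exhibit local minima of a particular parametrization~\cite{chen}, and Furieri parametrizes locally exponentially stabilizing controllers by adding controller states~\cite{furieri}. We are not aware of an earlier example of a linear plant whose bounded, exponentially stabilizing, full-state feedbacks are disconnected.

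We show that with two inputs this is the rule. Take a damped mass in the plane,
\begin{equation}\label{equ:mass}
\ddot x+\dot x+x=u,\qquad x\in\R^2,\quad u\in[-1,1]^2 .
\end{equation}
Its globally exponentially stabilizing $C^1$ feedbacks fall into infinitely many components of the $C^1$ topology. Theorem~\ref{thm:main} extends this to every plant that satisfies assumptions (A-i) and (A-ii) below and has at least one bounded stabilizing policy. Convexity restores continuation for stable linear plants (Theorem~\ref{thm:cvx}). Thus convexity, which turned out to be dispensable for hyperbolic vector fields, cannot be dropped once the homotopy must be realized by feedback.

Our invariant is in the spirit of the index arguments of Krasnosel'ski\u{\i} \& Zabre\u{\i}ko~\cite{kz}, Coron~\cite{coron} and Sepulchre \& Aeyels~\cite{sa}. It is easy to define. The difficulty is to find a \textit{stabilizing} feedback on which it is nonzero. For this we adapt the cancellation of critical points of Morse and Smale~\cite[Sec.~5]{milnor} to second-order systems, where only the acceleration may be changed.

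Section~\ref{sec:topo} introduces the invariant and Section~\ref{sec:cvx} treats convex Lyapunov functions. Section~\ref{sec:cont} contains the main result and Section~\ref{sec:concl} lists open problems. Three auxiliary lemmas are proved in the appendix.

\noindent\textit{\textbf{Notation:}} Smooth means $C^\infty$, and a \textit{cut-off} is a smooth function with values in $[0,1]$. We write $|\cdot|$ for the Euclidean norm and identify $\R^2$ with $\C$. For a path $\gamma$ in $\C\setminus\{0\}$, $\wind(\gamma)$ is the change of its argument divided by $2\pi$. A matrix $P\succ0$ is a \textit{Lyapunov matrix} of $M$ when $PM+M^{\mathsf T}P\prec0$. Lyapunov functions are smooth, positive definite, radially unbounded and have a negative derivative along solutions away from $0$.

\subsection{Dynamical control systems}
We consider plants
\begin{equation}\label{equ:plant}
\dot x=f(x,u),\qquad f\in C^1(\R^n\times\R^m;\R^n),
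\end{equation}
with $f(0,0)=0$, and put $A:=\partial_xf(0,0)$ and $B:=\partial_uf(0,0)$. The input set $U\subset\R^m$ is compact and convex, with $0\in\mathrm{int}(U)$. The main result rests on two assumptions.
\begin{enumerate}[({A}-i)]
\item We have $m=2$, the pair $(A,B)$ is controllable and $\mathrm{rank}(B\;AB)=4$.
\item There is a $C^1$ curve $[0,1]\ni r\mapsto(\bar x(r),\bar u(r))$ in $f^{-1}(0)$, starting at $(0,0)$, such that $\bar x'(0)\neq0$, $\bar x(r)\ne0$ for $r>0$ and $\bar u(1)\notin U$.
\end{enumerate}
For $m=2$ and $n\geq4$, (A-i) holds on an open and dense set of pairs. Assumption (A-ii) says that steady states can be followed until the input saturates. For a linear plant with $A$ invertible and $B$ injective it holds with
\begin{equation}\label{equ:branch}
\bar u(r)=rw,\qquad \bar x(r)=-rA^{-1}Bw,\qquad w\notin U.
\end{equation}

\subsection{Stability}
A \textit{\textbf{policy}} is a map $\mu\in C^1(\R^n;\R^m)$ with $\mu(0)=0$. Its closed loop is $F_\mu(x):=f(x,\mu(x))$. We call $\mu$ \textit{\textbf{stabilizing}} when $A+BD\mu(0)$ is Hurwitz and every solution of $\dot x=F_\mu(x)$ tends to $0$. Equivalently, the origin is globally asymptotically and locally exponentially stable. Our object of study is
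\[
\K:=\{\mu:\ \mu\text{ is stabilizing and }\mu(\R^n)\subseteq U\}.
\]
Spaces of policies carry the compact-open $C^1$ topology. Smoothly parametrized families of policies are continuous in this topology, and the Hurwitz property is open in it.

\begin{remark}[The input bound and the topology are both needed]\label{rem:scale}
Let the plant be linear. If $\mu$ is stabilizing, so is $\mu_r(x):=\mu(rx)/r$ for each $r>0$. As $r\to0$ we have $\mu_r\to D\mu(0)$ in $C^1$, so without an input bound the stabilizing policies are path-connected. If $A$ is Hurwitz and $\mu\in\K$, then $\mu_r\in\K$ for $r\geq1$ and $\mu_r\to0$ uniformly as $r\to\infty$. So $\K$ is then path-connected in the weaker $C^0$ topology. The first homotopy ignores the bound, and the second one ends with a jump in the gain $D\mu(0)$.
\end{remark}

\section{Topological perspective on steady states}\label{sec:topo}
In this section $m=2$. Assume (A-ii) and fix a reference policy $\mu_0\in\K$. Put $K_0:=D\mu_0(0)$, $M:=A+BK_0$ and
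\[
w:=\bar u'(0)-K_0\bar x'(0),\qquad c(\lambda):=(\lambda I-M)^{-1}Bw .
\]
Differentiating $f(\bar x,\bar u)=0$ gives $c(0)=\bar x'(0)$. Hence $Bw\ne0$, and $c(\lambda)\neq0$ for all $\lambda\geq0$. To a policy $\mu$ with values in $U$ we assign the path $\gamma_\mu$ from $w$ to $\bar u(1)$ formed by the three pieces
\begin{equation}\label{equ:gamma}
\begin{aligned}
&w-(D\mu(0)-K_0)c(\lambda), &&\lambda\text{ from }\infty\text{ to }0,\\
&\big(\bar u(r)-\mu(\bar x(r))\big)/r, &&r\text{ from }0\text{ to }1,\\
&\bar u(1)-(1-s)\mu(\bar x(1)), &&s\text{ from }0\text{ to }1.
\end{aligned}
\end{equation}
When $\gamma_\mu$ avoids $0$ we define the \textit{\textbf{twist}} of $\mu$ as
\[
\tau(\mu):=\wind(\gamma_\mu)-\wind(\gamma_{\mu_0})\in\Z .
\]

\begin{proposition}[Invariance of the twist]\label{prop:inv}
Let $\mathcal N\supseteq\K$ be the set of policies with values in $U$ for which $0$ is the only equilibrium and $A+BD\mu(0)$ has no eigenvalue in $[0,\infty)$. Then $\tau$ is defined and locally constant on $\mathcal N$.
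\end{proposition}
\begin{proof}
Multiplying the first piece of~\eqref{equ:gamma} by $B$ gives $(\lambda I-A-BD\mu(0))c(\lambda)\neq0$. A zero of the second piece with $r>0$ would make $\bar x(r)$ an equilibrium. The third piece is nonzero since $\bar u(1)\notin U$. Finally, the second piece equals
\[
\textstyle\int_0^1\big(\bar u'(sr)-D\mu(\bar x(sr))\bar x'(sr)\big)\,\mathrm ds,
\]
so $\gamma_\mu$ depends continuously on $\mu$ in the uniform norm.
\end{proof}

For linear plants the twist has a second description. A vector field $F$ with a convex Lyapunov function must pass the test
\begin{equation}\label{equ:test}
F(x)\neq\lambda x\qquad\forall x\neq0,\ \forall\lambda\geq0,
\end{equation}
see~\cite{js}. The twist turns out to be a signed count of violations of~\eqref{equ:test}.

Let $\dot x=Ax+Bu$ with $\mathrm{rank}\,B=2$. We call a stabilizing policy $\mu$, bounded or not, \textit{\textbf{admissible}} when
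\[
\langle Px,F_\mu(x)\rangle<0\quad\text{for all large }|x|,
\]
where $P$ is a Lyapunov matrix of $A+BK$ for some gain $K$. This holds whenever $\mu-K$ is bounded and $A+BK$ is Hurwitz. For admissible $\mu$, the violations $(x,\lambda)$ of~\eqref{equ:test} form a compact subset of $(\R^n\setminus\{0\})\times(0,\infty)$. Indeed, $P$ excludes large $x$, a Lyapunov matrix of the linearization excludes small $x$, and $\lambda=|F_\mu(x)|/|x|$.

By Hautus' test, the solutions $(c,d)$ of $(\lambda I-A)c=Bd$ form a plane for each $\lambda\geq0$. Select a continuous nonzero solution $(c(\lambda),d(\lambda))$. Then $c(\lambda)\neq0$, as $B$ is injective. Put
\begin{equation}\label{equ:psi}
\psi_\mu(r,\lambda):=d(\lambda)-\mu(rc(\lambda))/r .
\end{equation}
For $x=rc(\lambda)$ we have $rB\psi_\mu(r,\lambda)=\lambda x-F_\mu(x)$. Thus $\psi_\mu:(0,\infty)^2\to\R^2$ has a compact zero set, and we let $\deg(\mu)$ be its Brouwer degree at $0$.

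Any two selections $(c,d)$ are homotopic, so the choice is immaterial. Linear changes of state coordinates and substitutions $u\mapsto u+Kx$ preserve admissibility and the degree. Linear changes of input coordinates preserve admissibility and, up to sign, the degree.

Now let $A$ be Hurwitz, let $\mu$ be bounded and stabilizing, and take $d\equiv w$. There is an $L$ with
\[
|\psi_\mu(r,\lambda)-w|\leq L\min\{|c(\lambda)|,1/r\}.
\]
So $\psi_\mu$ extends continuously to $[0,\infty]^2$ and equals $w$ on the two sides at infinity. Therefore
\begin{equation}\label{equ:deg}
\deg(\mu)=\wind\big(\psi_\mu(\cdot,0)\big)-\wind\big(\psi_\mu(0,\cdot)\big).
\end{equation}

\begin{proposition}[The twist of a linear plant is even]\label{prop:even}
Let the plant be linear with $A$ Hurwitz and $m=\mathrm{rank}\,B=2$. Define $\tau$ using $\mu_0=0$ and~\eqref{equ:branch}. Then $\tau(\mu)=\deg(\mu)\in2\Z$ for all $\mu\in\K$.
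\end{proposition}
\begin{proof}
The first two pieces of $\gamma_\mu$ are $\psi_\mu(0,\cdot)$, reversed, and $\psi_\mu(\cdot,0)|_{[0,1]}$. The third piece and $\psi_\mu(\cdot,0)|_{[1,\infty]}$ have the same endpoints and lie in the convex set $w-U$, which avoids $0$. As $\gamma_0$ is constant, \eqref{equ:deg} gives $\tau(\mu)=\deg(\mu)$.

For the parity, put $k_r(x):=\mu(rx)/r$, with $k_0:=D\mu(0)$ and $k_\infty:=0$. Let $F_r:=A+Bk_r$ and let $\varphi_r$ be its flow. These depend continuously on $r\in[0,\infty]$. The exponential estimate of Lemma~\ref{lem:rob}(i) is invariant under scaling, so it holds for all $\varphi_r$ with the same constants. Fix $\Lambda>\sup_{x\ne0}|F_\mu(x)|/|x|$ and put $Q:=[0,\infty]\times[0,\Lambda]$. Then $\psi_\mu$ winds $\deg(\mu)$ times along $\partial Q$.

Following the secant argument of~\cite[Sec.~52]{kz}, which is used for families in~\cite[Sec.~6]{kvalheim}, consider
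\[
(1+1/t)\big(x-e^{-\lambda t}\varphi_r^t(x)\big),\qquad t>0,\ x\neq0 .
\]
This is nonzero for $(r,\lambda)\in\partial Q$. For $\lambda=0$ there are no periodic points, for $r\in\{0,\infty\}$ the flow is linear and stable, and for $\lambda=\Lambda$ Gr\"onwall's inequality applies. The expression tends to $\lambda x-F_r(x)$ as $t\to0$ and to $x$ as $t\to\infty$. So $\partial Q\ni(r,\lambda)\mapsto\lambda I-F_r$ is a null-homotopic loop of self-maps of $\R^n\setminus\{0\}$.

Complete $B$ to an invertible matrix $(B\;B')$ and write $x=x(y,z):=(\lambda I-A)^{-1}(By+B'z)$. Then
\[
\lambda x-F_r(x)=B\big(y-k_r(x(y,z))\big)+B'z .
\]
These linear coordinates extend over $Q$, so the loop of maps $(y,z)\mapsto(y-k_r(x(y,z)),z)$ is null-homotopic too. Replacing $x(y,z)$ by $x(y,sz)$ and letting $s\to0$ creates no zeros.

We arrive at a loop $\Psi_{r,\lambda}\times\mathrm{id}$, where $\Psi_{r,\lambda}:\R^2\to\R^2$ vanishes only at $0$, $\Psi_{\infty,\lambda}=\mathrm{id}$ and $\Psi_{r,\lambda}(w)=\psi_\mu(r,\lambda)$. Such maps deform radially to homogeneous ones, and a loop of degree-one circle maps is determined up to homotopy by evaluation at a point. Hence the loop of rotations that makes $\deg(\mu)$ turns in a plane is null-homotopic among self-maps of $\mathbb S^{n-1}$. For $n=2$ this forces $\deg(\mu)=0$. For $n\geq3$ it forces $\deg(\mu)$ to be even, since the $J$-homomorphism $\pi_1(\mathrm{SO}(n))\to\pi_{n+1}(\mathbb S^n)\simeq\Z/2$ is an isomorphism that factors through loops of such self-maps~\cite{whitehead}.
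\end{proof}

\section{On convexity}\label{sec:cvx}
In the setting of Proposition~\ref{prop:even}, a convex Lyapunov function forces $\tau=0$. More is true. The straight line from $F_\mu$ to $-\mathrm{id}$, used in~\cite{js}, is in general not a line of closed loops, so we interpolate convex conjugates instead. This is a nonlinear form of the change of variables of~\cite{bpg}; see~\cite{goebel} for conjugate Lyapunov functions.

\begin{theorem}[Convex Lyapunov functions and feedback]\label{thm:cvx}
Let the plant be linear with $A$ Hurwitz, and let $m$ be arbitrary. The set $\K_{\mathrm{cvx}}$ of all $\mu\in\K$ for which $F_\mu$ has a convex Lyapunov function is path-connected and contains $0$.
\end{theorem}
\begin{proof}
Let $V$ be a convex Lyapunov function of $F_\mu$. Let $P$ and $P_0$ be Lyapunov matrices of $A$ and $A+BD\mu(0)$, respectively.

We first make $V$ strongly convex. Take a smooth, convex, nondecreasing function $\varrho$ with $\varrho=0$ near $0$ and $\varrho'=1$ near $\infty$. Take $N>0$ so large that $P_0+NP$ is a Lyapunov matrix of $A$. The function
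\[
W(x):=\langle P_0x,x\rangle+N\varrho(\langle Px,x\rangle)
\]
is strongly convex. It satisfies $\langle\nabla W,F_\mu\rangle<0$ for small $x\neq0$ and, as $\mu$ is bounded, for large $x$. So $V+\varepsilon W$ is a Lyapunov function for small $\varepsilon>0$, and we rename it $V$.

For $s\in[0,1]$ put $T_s(y):=(1-s)y+sP^{-1}\nabla V(y)$. Since $PT_s$ is the gradient of a smooth, strongly convex function, $T_s$ is a diffeomorphism of $\R^n$. It fixes $0$, and its inverse is jointly smooth in $s$ and $x$. Define $\mu^s$ and $V_s$ by
\begin{align*}
\mu^s\circ T_s&=(1-s)\mu,\\
V_s\circ T_s&=(1-s)V+\tfrac s2\langle\nabla V,P^{-1}\nabla V\rangle .
\end{align*}
Then $s\mapsto\mu^s$ is a continuous path of policies with values in $U$, leading from $\mu$ to $0$. Let $x=T_s(y)$ and $p=\nabla V(y)$. Differentiation gives $\nabla V_s(x)=p$ and
\[
\nabla^2V_s(x)=\big((1-s)\nabla^2V(y)^{-1}+sP^{-1}\big)^{-1}\succ0 .
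\]
So $V_s$ is convex and positive definite, hence radially unbounded. Moreover, for $x\neq0$,
\[
\langle\nabla V_s(x),F_{\mu^s}(x)\rangle=(1-s)\langle p,F_\mu(y)\rangle+s\langle p,AP^{-1}p\rangle<0 .
\]
For $s>0$ the right side is at most a negative multiple of $|x|^2$ near $0$. This gives local exponential stability, and so $\mu^s\in\K_{\mathrm{cvx}}$ for all $s$.
\end{proof}

\section{On continuation}\label{sec:cont}
Without convexity, every even twist occurs.

\begin{theorem}[Infinitely many components]\label{thm:main}
Let~\eqref{equ:plant} satisfy \textup{(A-i)} and \textup{(A-ii)} and let $\mu_0\in\K$. For every $j\in\Z$ and every neighbourhood $O$ of $0\in\R^n$ there is a $\mu\in\K$ with $\tau(\mu)=2j$ such that $\mu-\mu_0$ is smooth and supported in $O$. In particular, $\K$ has infinitely many connected components.

A $C^1$-continuous path of policies with values in $U$ that joins two of these policies, for different $j$, passes through a closed loop that has a second equilibrium or whose linearization at $0$ has an eigenvalue in $[0,\infty)$.
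\end{theorem}

Most of the work concerns the planar point mass $\ddot x=u$, with $x=x_1+ix_2\in\C$ and $v:=\dot x$. We first build a closed loop with two extra equilibria, a saddle and a sink. We join them by a spiral of states at rest that encircles the origin and yet lies, apart from the saddle, in the basin of the extra sink. Then we cancel the two equilibria along this spiral.

\subsection{A spiral in a basin}
Fix $j\in\Z$. Take a smooth $\nu:\R\to\R$ whose zeros are exactly $0$, $1$ and $2$. We require $\nu(s)=s-1$ near $1$, $\nu(s)=2-s$ near $2$, and $\nu(s)=-s$ for $s\notin(0.1,3)$. The planar vector field
\[
\Phi(x):=\nu(x_1)-ix_2
\]
has sinks at $0$ and $2$ and a saddle at $1$.

The $N$-fold \textit{Dehn twist} of an annulus $r_1\leq|x-x_c|\leq r_2$ is the diffeomorphism $x\mapsto x_c+e^{2\pi iN\beta(|x-x_c|)}(x-x_c)$, where the cut-off $\beta$ is $0$ on $[0,r_1]$ and $1$ on $[r_2,\infty)$. Let $H$ be the composition of the Dehn twists of three disjoint annuli:
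\begin{align*}
0.1&\leq|x-1|\leq0.2, &N&=j,\\
0.8&\leq|x-\tfrac12|\leq0.9, &N&=-2j,\\
0.1&\leq|x-2|\leq0.2, &N&=-j .
\end{align*}
Our spiral is the embedded arc $\sigma:=H|_{[1,2]}$. It satisfies $\sigma(s)=s$ for $s\notin(1.1,1.9)$.

The arc crosses the first two annuli outwards and the last one inwards, so it makes $j$, $-2j$ and $j$ turns in them. Its tangent makes the same numbers of turns. Indeed, where $\sigma(s)=x_c+(s-x_c)e^{i\vartheta(s)}$ we have $\sigma'=e^{i\vartheta}(1+i(s-x_c)\vartheta')$, and the second factor has positive real part. Furthermore, $\Phi$ is positive on $(1,2)$ and has degrees $-1$, $0$ and $1$ around the three annuli. Consequently
\begin{equation}\label{equ:zero}
\begin{aligned}
\wind(\sigma')&=j-2j+j=0,\\
\wind(\Phi\circ\sigma|_{(1,2)})&=-j+0+j=0 .
\end{aligned}
\end{equation}
These two equations are the reason for the even number of turns in the middle annulus.

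\begin{lemma}[A spiral in a basin]\label{lem:spiral}
For every sufficiently large $\kappa$ there are a smooth $h:\C\to(0,1]$, equal to $1$ outside a closed disc in the open right half-plane, and a smooth $a:\C^2\to\C$ such that $\ddot x=a(x,v)$ has the following properties.
\begin{enumerate}[(i)]
\item Outside a compact set, near the points $(0,0)$, $(1,0)$ and $(2,0)$, and whenever $x\in H((-\infty,0])$, we have
\begin{equation}\label{equ:simple}
a(x,v)=D\Phi(x)v-\kappa h(\zeta)\zeta,\quad \zeta=v-\Phi(x).
\end{equation}
\item Every solution tends to one of these three equilibria. The only nonconstant orbits that are bounded in backward time are given by $v=\nu(x)$, with $x\in(0,1)$ or $x\in(1,2)$.
\item For $s\in(1,2)$, the vector $a(\sigma(s),0)$ is a positive multiple of $\sigma'(s)$. The solution from $(\sigma(s),0)$ tends to $(2,0)$ and never returns to $\sigma([1,2])\times\{0\}$.
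\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Step 1: a velocity coordinate.} Put $R_0:=1+\max_{|x|\leq3}|\Phi(x)|$, $R:=R_0+3$ and
\begin{align*}
\Delta&:=\{\zeta:|\zeta-R_0-1|\leq1\},\qquad \Omega:=\C\setminus(\{0\}\cup\Delta),\\
\Gamma&:=[-R,0)\cup\{Re^{i\vartheta}:0\leq\vartheta\leq\pi\}\subset\Omega .
\end{align*}
For $s\in(1,2)$ the path $\zeta_0(s):=-\Phi(\sigma(s))$ lies in the punctured disc $0<|\zeta|<R_0$. It is real and negative for $s\notin(1.1,1.9)$, and by~\eqref{equ:zero} it has no net winding. So it can be deformed into the negative axis and then slid along the arc $\Gamma$. This gives a smooth homotopy $\zeta_\alpha(s)\in\Omega$, $\alpha\in[0,1]$, stationary for $s\notin(1.02,1.98)$, such that
\[
\zeta_1((1,2))\subseteq\Gamma,\qquad \zeta_1=R\ \text{ on }[1.1,1.9].
\]
Again by~\eqref{equ:zero}, there is a smooth real function $\theta_0$, zero outside $(1.02,1.98)$, such that $-e^{-i\theta_0}\zeta_1$ is a positive multiple of $\sigma'$.

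We extend these data to the plane. Let $S:=H([1.01,1.99]+i[-t_0,t_0])$ and let $\chi$ be a cut-off supported in $(-t_0,t_0)$ with $\chi(0)=1$. For $x=H(s+it)\in S$ put
\[
z_\alpha(x):=\zeta_{\alpha\chi(t)}(s)+\Phi(\sigma(s))-\Phi(x)
\]
and $\theta(x):=\chi(t)\theta_0(s)$. Off $S$ put $z_\alpha:=-\Phi$ and $\theta:=0$. These maps are smooth. For small $t_0$, the values $z_\alpha(x)$ with $x\in S$ and $\alpha\in[0,1]$ lie in a compact subset of $\Omega$. Write $z:=z_1$.

Let $G_x$ be the flow map, from $\alpha=0$ to $\alpha=1$, of
\[
\frac{\mathrm d\omega}{\mathrm d\alpha}=\rho(\omega-z_\alpha(x))\big(\partial_\alpha z_\alpha(x)+i\theta(x)(\omega-z_\alpha(x))\big),
\]
where $\rho$ is a cut-off that equals $1$ near $0$. If the support of $\rho$ is small, then $G_x(\omega)=\omega$ outside a compact subset of $S\times\Omega$. Near $\omega=-\Phi(x)$ we have
\begin{equation}\label{equ:G}
G_x(\omega)=z(x)+e^{i\theta(x)}(\omega+\Phi(x)).
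\end{equation}
Choose $C\geq1$ such that $\nu$ and $z$ are $C$-Lipschitz and $C^{-1}|\omega|\leq|G_x(\omega)|\leq C|\omega|$ for all $x$ and $\omega$.

\textit{Step 2: the closed loop.} Fix any $\kappa\geq4C^3+CR$. Then choose $h$, equal to $1$ off $\Delta$, so small in the middle of $\Delta$ that the solution of $\dot\zeta=-\kappa h(\zeta)\zeta$ from $R$ spends at least $4$ units of time in $\Delta$. In the global coordinates $(x,\zeta)$, with $\zeta:=G_x(v-\Phi(x))$, consider
\begin{equation}\label{equ:cascade}
\dot x=\Phi(x)+G_x^{-1}(\zeta),\qquad\dot\zeta=-\kappa h(\zeta)\zeta .
\end{equation}
The first equation reads $\dot x=v$, so~\eqref{equ:cascade} defines a smooth second-order equation $\ddot x=a(x,v)$. Property (i) holds because $S$ avoids $1$, $2$ and $H((-\infty,0])$.

Along solutions $\zeta\to0$. Hence $x$ is bounded, $x_2\to0$ and $\dot x_1=\nu(x_1)+o(1)$. At late times a point where $\nu\neq0$ can be crossed in one direction only, so $x_1$ converges, necessarily to a zero of $\nu$. A solution that is bounded in backward time has $\zeta=0$, $x_2=0$ and $x_1\in[0,2]$. This proves (ii).

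We have $v=0$ if and only if $\zeta=z(x)$. At such points $\dot x=0$, so~\eqref{equ:G} gives
\[
a(x,0)=-\kappa h(z(x))e^{-i\theta(x)}z(x).
\]
This is the first assertion of (iii).

\textit{Step 3: convergence to $(2,0)$.} Start at $(\sigma(s),0)$, so that $\zeta(0)=\zeta_1(s)$. We have $\dot x_1=\nu(x_1)+\Re G_x^{-1}(\zeta)$. While $\zeta\in\Delta$, the last term equals $\Re\zeta\geq R_0$. Over all other times, the integral of its modulus is at most
\[
E:=C|\zeta(0)|/\kappa<1 .
\]
Therefore:
\begin{itemize}
\item[$(\ast)$] if $x_1\geq b$ at some time, and $\nu\geq0$ on an interval $[b',b]$ with $b-b'>E$, then $x_1\geq b-E$ at all later times.
\end{itemize}

Suppose $s\notin[1.1,1.9]$. Then $x(0)=s$ and $|\zeta(0)|\leq C\nu(s)\leq C^2(s-1)$, so $E\leq(s-1)/4$. By $(\ast)$ we have $x_1\geq s-E>1$ forever.

Suppose $s\in[1.1,1.9]$. Then $\zeta(0)=R$ and $x_1(0)\geq-1$, so $x_1\geq-2$ forever, by $(\ast)$. While $\zeta\in\Delta$ and $x_1\leq2$ we have $\dot x_1\geq1$. As $\zeta$ stays in $\Delta$ for $4$ units of time, $x_1\geq2$ at some moment. From then on $x_1\geq2-E>1$.

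In both cases (ii) shows that the limit is $(2,0)$.

\textit{Step 4: no return.} At a return to $\sigma([1,2])\times\{0\}$ we would have $\zeta\in\Gamma$. Since $\zeta$ starts in $\Gamma$ and moves strictly inwards along a ray, this requires $\zeta(0)\in[-R,0)$. In that case $h=1$ along the solution. At any time with $|z(x)|=|\zeta|$ we have $|v|\leq|\Phi(x)|+C|\zeta|\leq2C|\zeta|$, and hence
\[
\frac{\mathrm d}{\mathrm dt}\big(|z(x)|-|\zeta|\big)\geq(\kappa-2C^2)|\zeta|>0 .
\]
Thus $|z(x)|>|\zeta|$, and so $v\neq0$, at all positive times.
\end{proof}

\subsection{Cancellation}
The spiral is not a trajectory. Even so, Lemma~\ref{lem:spiral}(iii) lets it take the place of the connecting orbit in the classical cancellation argument.

\begin{lemma}[Cancellation by feedback]\label{lem:cancel}
The map $a$ can be changed smoothly, within any prescribed neighbourhood of $\sigma([1,2])\times\{0\}$, in such a way that every solution of $\ddot x=a(x,v)$ tends to $(0,0)$.
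\end{lemma}
\begin{proof}
\textit{Step 1: coordinates.} The substitution $x=H(y)$ turns second-order equations into second-order equations, and it is the identity near $0$, $1$ and $2$. In this proof we write $v:=\dot y$ and $\ell=\ell_1+i\ell_2:=y+v/\kappa$. The system becomes
\begin{equation}\label{equ:ell}
\dot\ell=Y(\ell,v),\qquad\dot v=\kappa\big(Y(\ell,v)-v\big).
\end{equation}
Conversely, any smooth $Y$ in~\eqref{equ:ell} defines a second-order equation for $y$. The spiral is now $I:=[1,2]\times\{0\}$, with neighbourhoods
\[
N_\delta:=\{1-\delta\leq\ell_1\leq2+\delta,\ |\ell_2|\leq\delta,\ |v|\leq\delta\}.
\]

Near each equilibrium $\Phi$ is affine, and~\eqref{equ:simple} gives $Y=\Phi(\ell)$. In particular $(0,0)$ and $(2,0)$ are exponentially stable. By Lemma~\ref{lem:spiral}(iii), $Y$ is real and positive on $I$ away from its endpoints. Hence there is a small $\eta\in(0,0.1)$ such that on $N_\eta$:
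\begin{itemize}
\item $\Re Y$ has the sign of $\nu(\ell_1)$;
\item wherever $\ell_1$ is within $\eta$ of $1$ or $2$, we have $Y=\Phi(\ell)$ and $\Phi$ is affine.
\end{itemize}
On $Z:=\{|\ell-2|\leq\eta/2,\ |v|\leq\eta/2\}$ we have $\Phi(\ell)=2-\ell$. So no solution of~\eqref{equ:ell} leaves $Z$ while $Y$ equals $\Phi(\ell)$ times a factor in $(0,1]$.

\textit{Step 2: excursions.} An \textit{excursion} is a solution segment of the unmodified system that starts in $N_\delta$, leaves $N_\eta$ and ends in $N_\delta$. We claim that for all small $\delta\in(0,\eta/2)$, every excursion starts in $\{\ell_1\geq1\}$ and ends in $Z$.

If not, take offending excursions with $\delta_k\to0$. Let them start at $\xi_k$ and first reach $\partial N_\eta$ at $\xi_k'$, after time $t_k$. Passing to a subsequence, $\xi_k\to\xi\in I$, $\xi_k'\to\xi'\in\partial N_\eta$ and $t_k\to t_\infty\leq\infty$. If $t_\infty<\infty$, then $\xi$ is not an equilibrium and $\xi'$ lies on its forward orbit, so Lemma~\ref{lem:spiral}(iii) applies. If $t_\infty=\infty$, then the backward orbit of $\xi'$ stays in $N_\eta$, so $\xi'$ lies on one of the two orbits in Lemma~\ref{lem:spiral}(ii). Either way, the forward orbit of $\xi'$ misses $I$ and tends to $(0,0)$ or $(2,0)$.

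If it tends to $(0,0)$, then by stability the forward orbits of the $\xi_k'$ keep a fixed distance from $I$ for large $k$. This is impossible, as they return to $N_{\delta_k}$. So it tends to $(2,0)$. For large $k$, the orbit of $\xi_k'$ then keeps a fixed distance from $I$ until it enters $Z$, where it stays. Thus these excursions end in $Z$.

They can therefore offend only by starting in $\{\ell_1<1\}$. Then $\ell_1<1$ up to time $t_k$, so $\xi=(1,0)$ and $t_\infty=\infty$, and the backward orbit of $\xi'$ lies in $\{\ell_1\leq1\}$. This singles out the orbit that tends to $(0,0)$, which we have excluded. The claim follows.

\textit{Step 3: the modification.} Fix such a $\delta$, with $N_\delta$ inside the prescribed neighbourhood, and put $T:=N_{\delta/2}$. Take a cut-off $\chi$, supported in $\mathrm{int}(N_\delta)$ and equal to $1$ on $T$. Take a smooth $b\geq0$, supported in $\mathrm{int}(T)$, with $b(\ell,v)>\nu(\ell_1)$ for $\ell\in[1,2]$ and $|v|\leq\delta/4$. Replace $Y$ by
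\[
\widetilde Y:=(1-\chi)Y+\varepsilon\chi\,(\Phi(\ell)-b),
\]
where $\varepsilon\in(0,1)$ is so small that $|\widetilde Y|\leq\delta/8$ on $T$. The change has compact support, so solutions still exist for all positive times. On $N_\eta\setminus\mathrm{int}(T)$, the number $\Re\widetilde Y$ has the sign of $\nu(\ell_1)$. If moreover $\ell_1$ is within $\eta$ of $1$ or $2$, then
\begin{equation}\label{equ:factor}
\widetilde Y\in[\varepsilon,1]\cdot\Phi(\ell).
\end{equation}

\textit{Step 4: solutions that meet $T$.} In $T$ we have $\dot\ell_2=-\varepsilon\ell_2$, and $|v|$ decreases whenever it exceeds $\delta/8$. Also $\dot\ell_1<0$ on the face $\ell_1=2+\delta/2$. So the only exit is the face $\ell_1=1-\delta/2$. A solution cannot stay in $T$ forever: eventually $|v|\leq\delta/4$ and $\ell_2$ is arbitrarily small, and then $\dot\ell_1=\varepsilon(\nu-b)$ is below a negative constant.

After the exit, \eqref{equ:factor} shows that $\ell_1$ decreases at a rate bounded away from zero until the solution leaves $N_\eta$. Its last point in $N_\delta$ before that moment has $\ell_1<1$. By Step~2 it never returns to $N_\delta$. It thus follows the unmodified system, and the only limit available is $(0,0)$.

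\textit{Step 5: solutions that never meet $T$.} Such a solution cannot eventually remain in $N_\eta$. If it did, $\ell_1$ would be monotone and would tend to $1$ or $2$. By~\eqref{equ:factor} and~\eqref{equ:ell} we would get $\ell_2\to0$ and $v\to0$, so the solution would enter $T$.

Hence it is outside $N_\eta$ at arbitrarily late times. If it also met $N_\delta$ at arbitrarily late times, it would contain an excursion. That excursion ends in $Z\subset N_\eta$, where the solution remains by~\eqref{equ:factor}, a contradiction. So the solution eventually avoids $N_\delta$, and it tends to $(0,0)$.
\end{proof}

\begin{proposition}[The planar point mass]\label{prop:mass}
For every $j\in\Z$, the plant $\ddot x=u$, $x\in\R^2$, has a smooth admissible policy of degree $2j$.
\end{proposition}
\begin{proof}
Let $\mu$ be the map $a$ after the change of Lemma~\ref{lem:cancel}. We make this change away from the states with $x\in H((-\infty,0])$. Then $\mu$ is stabilizing. Formula~\eqref{equ:simple} still holds at those states, near the origin and outside a compact set.

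The map $\Xi:=\Phi+\mathrm{id}$ is bounded and Lipschitz, say with constant $L$. Put $e:=x+v$. Outside a compact set, \eqref{equ:simple} gives
\[
\dot x=e-x,\qquad\dot e=-\kappa e+D\Xi(x)(e-x)+O(1).
\]
So the derivative of $\tfrac12(|x|^2+|e|^2)$ is at most
\[
-|x|^2+(1+L)|x||e|-(\kappa-L)|e|^2+O(|e|).
\]
We may take $\kappa>L+(1+L)^2$, and then this is negative for large states. The same quadratic form is a Lyapunov function for the linear policy $u=-v-\kappa(x+v)$. Hence $\mu$ is admissible.

In~\eqref{equ:psi} take $c(\lambda)=-(1,\lambda)\in\C^2$ and $d(\lambda)=-\lambda^2$, so that
\[
\psi_\mu(r,\lambda)=-\lambda^2-\mu(-r,-\lambda r)/r .
\]
As $\mu$ is linearly bounded, $\Re\psi_\mu<0$ for all $r$ once $\lambda\geq\Lambda$, for some $\Lambda$. For $\lambda\leq\Lambda$ and $r$ small or large, \eqref{equ:simple} gives $\psi_\mu=-(\lambda+1)(\lambda+\kappa)<0$. Therefore $\deg(\mu)$ is the winding of $r\mapsto\mu(-r,0)$ over $(0,\infty)$.

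Compare the ray $r\mapsto-r$ with the path $r\mapsto H(-r)$, which makes $-2j$ extra turns in the middle annulus. Along that path $\mu(\cdot,0)$ is a positive multiple of $\Phi$. Its winding there is $0$, because $\Phi$ is positive on the negative axis and has degree $0$ around the middle annulus. On the other hand, $\mu(\cdot,0)$ vanishes only at the origin, where it has index $1$, and the middle annulus encircles the origin. So the same winding equals $\deg(\mu)-2j$.
\end{proof}

\subsection{General plants}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $M=A+BD\mu_0(0)$ is Hurwitz. By (A-i), the pair $(M,B)$ is controllable and both of its controllability indices are at least $2$. By Brunovsk\'y's theorem~\cite{brunovsky}, linear feedback and linear changes of coordinates turn it into two chains of integrators, each of length at least $2$. That is, it arises from the planar point mass by adding integrators.

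Start from Proposition~\ref{prop:mass} and add these integrators one at a time, using Lemmas~\ref{lem:glue} and~\ref{lem:int} alternately. Transform back to $(M,B)$ and apply Lemma~\ref{lem:glue} with the zero gain. If the sign of the degree changes, start from $-j$ instead. We obtain a smooth, compactly supported policy $g$ that stabilizes $\dot x=Mx+Bu$ and has $\deg(g)=2j$. Put
\[
\mu^\varepsilon(x):=\mu_0(x)+\varepsilon g(x/\varepsilon).
\]
For small $\varepsilon>0$ the perturbation is supported in $O$. Also $\mu^\varepsilon$ takes values in $U$, since $\mu_0(0)=0\in\mathrm{int}(U)$.

Let $\mathcal E$ be an ellipsoid, defined by a Lyapunov matrix of $M$, whose interior contains the support of $g$. As $\varepsilon\to0$,
\[
F_{\mu^\varepsilon}(\varepsilon x)/\varepsilon\to Mx+Bg(x)\quad\text{in }C^1(\mathcal E).
\]
By Lemma~\ref{lem:rob}(ii), for small $\varepsilon$ the linearization is Hurwitz and all solutions from $\varepsilon\mathcal E$ tend to $0$. Any other solution follows $F_{\mu_0}$ until it reaches $\varepsilon\mathcal E$, which it must. Thus $\mu^\varepsilon\in\K$.

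It remains to compute the twist. Form $\psi_g$ for the pair $(M,B)$ with $d\equiv w$. The first piece of $\gamma_{\mu^\varepsilon}$ is exactly $\psi_g(0,\cdot)$, reversed, while that of $\gamma_{\mu_0}$ is constant. By (A-ii), $|\bar x(r)|/r$ is bounded away from zero. So there is a $\rho_0$, independent of $\varepsilon$, such that the two paths coincide from $r=\varepsilon\rho_0$ onwards and $\psi_g(\rho,0)=w$ for $\rho\geq\rho_0$.

For $r=\varepsilon\rho$ with $\rho\in[0,\rho_0]$, the second piece of $\gamma_{\mu_0}$ tends uniformly to $w$. That of $\gamma_{\mu^\varepsilon}$ tends uniformly to $w-g(\rho c(0))/\rho=\psi_g(\rho,0)$, because $g$ is Lipschitz and $\bar x'(0)=c(0)$. By~\eqref{equ:deg}, the integer $\tau(\mu^\varepsilon)$ equals $\deg(g)=2j$ for small $\varepsilon$. The remaining assertions follow from Proposition~\ref{prop:inv}.
\end{proof}

\begin{corollary}[Stable linear plants]\label{cor:lin}
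Let the plant be linear and satisfy \textup{(A-i)}, with $A$ Hurwitz, and define $\tau$ as in Proposition~\ref{prop:even}. Then $\tau(\K)=2\Z$. The set $\K_{\mathrm{cvx}}$ lies in a single component of $\K$, on which $\tau=0$. Every policy in each of the infinitely many components with $\tau\neq0$ violates~\eqref{equ:test}.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:even}, Theorem~\ref{thm:cvx} and Theorem~\ref{thm:main} with $\mu_0=0$. A nonzero degree forces a zero of $\psi_\mu$.
\end{proof}

Corollary~\ref{cor:lin} covers~\eqref{equ:mass}. It also covers bounded corrections $u=Kx+\mu(x)$ to a fixed stabilizing gain $K$ of any linear plant that satisfies (A-i). The obstruction persists in the policy classes used for learning.

\begin{corollary}[Neural policies]\label{cor:nn}
In the setting of Corollary~\ref{cor:lin} let $U=[-1,1]^2$. Let $\mu_\theta(x):=\tanh(N_\theta(x)-N_\theta(0))$, componentwise, where $N_\theta$ is a network with one hidden $\tanh$ layer and with weights and biases $\theta$. For each $j\neq0$ and every sufficiently large width, there is a nonempty open set of parameters with $\mu_\theta\in\K$ and $\tau(\mu_\theta)=2j$. No continuous curve of stabilizing parameters that starts in this set can reach, or accumulate at, a parameter $\theta^\star$ with $\mu_{\theta^\star}\in\K_{\mathrm{cvx}}$.
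\end{corollary}
\begin{proof}
Take a large ellipsoid $\mathcal E$ defined by a Lyapunov matrix of $A$. For every policy with values in $U$, all solutions enter $\mathcal E$ and the closed loop points strictly inwards on $\partial\mathcal E$. By Lemma~\ref{lem:rob}(ii) and Proposition~\ref{prop:inv}, the set $\{\mu\in\K:\tau(\mu)=2j\}$ is therefore open among such policies.

The proof of Theorem~\ref{thm:main} provides a member $\mu$ of this set with values in $\mathrm{int}(U)$. Networks with one hidden $\tanh$ layer are dense in $C^1$ on compact sets~\cite[Thm.~4.1]{pinkus}, and we apply this to $\mathrm{artanh}\circ\mu$. Both claims now follow, since $\theta\mapsto\mu_\theta$ is continuous and $\tau$ is locally constant on $\K$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
Exponentially stable $C^1$ vector fields with a globally attracting equilibrium can always be continued into each other. We showed that this fails for the closed loops of one plant with two bounded inputs, under (A-i) and (A-ii), and that convexity repairs it for stable linear plants.

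The result concerns static policies and the $C^1$ topology, see Remark~\ref{rem:scale}. It is not a lower bound on the cost within a component, as the twist can be confined to an arbitrarily small ball. Several questions remain open.

\subsection{Other numbers of inputs}
The twist needs $m=2$. We do not know if $\K$ is connected for stable linear plants with $m=1$ or $m\geq3$. The case $m=2$ with $\mathrm{rank}(B\;AB)=3$ is open as well. It includes all controllable plants with three states and two independent inputs.

\subsection{Completeness}
We do not know if, in the setting of Corollary~\ref{cor:lin}, two policies with equal twist lie in the same component. A positive answer would identify the set of components with $2\Z$.

\section{Appendix}
Here we prove the auxiliary results used above. The techniques are standard.

\subsection{Exponential estimates and robustness}
\begin{lemma}\label{lem:rob}
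Let $F$ be a $C^1$ vector field with $F(0)=0$ and $DF(0)$ Hurwitz, all of whose solutions tend to $0$.
\begin{enumerate}[(i)]
\item If $F-M$ is bounded for a Hurwitz matrix $M$, then $|x(t)|\leq Ce^{-\alpha t}|x(0)|$ along all solutions, for some $C,\alpha>0$.
\item Let $F$ point strictly inwards on the boundary of an ellipsoid $\mathcal E$ centred at $0$. If $\widetilde F(0)=0$ and $\widetilde F$ is sufficiently $C^1$-close to $F$ on $\mathcal E$, then $D\widetilde F(0)$ is Hurwitz and all solutions of $\widetilde F$ from $\mathcal E$ tend to $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A quadratic Lyapunov function of $DF(0)$ decays exponentially on a small sublevel set $\mathcal E_0$. It does so for $F$ and for all $C^1$-close vector fields that vanish at $0$. By compactness, the flow of $F$ takes any compact set into $\mathrm{int}(\mathcal E_0)$ in finite time.

For (i), add that a quadratic Lyapunov function of $M$ decays exponentially outside a large sublevel set. For (ii), $\mathcal E$ remains forward invariant under $\widetilde F$, and we use continuous dependence on a finite time interval.
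\end{proof}

\subsection{Changing the gain at infinity}
In the last two lemmas the plant is linear, with $m=\mathrm{rank}\,B=2$.

\begin{lemma}\label{lem:glue}
Let $\mu$ be smooth and admissible and let $A+BK'$ be Hurwitz. There is a smooth admissible policy of the same degree that equals $K'x$ outside a compact set.
\end{lemma}
\begin{proof}
Let $P$ be a Lyapunov matrix of $A+BK$ such that $\langle Px,F_\mu(x)\rangle<0$ outside the interior of $\mathcal E:=\{\langle Px,x\rangle\leq R\}$. Take a compactly supported cut-off $\chi$ that equals $1$ on $\mathcal E$. The policy $\chi\mu+(1-\chi)Kx$ satisfies the same inequality. Its solutions enter $\mathcal E$ and then follow $F_\mu$, so it is admissible. Both policies violate~\eqref{equ:test} only in $\mathrm{int}(\mathcal E)$, where they agree, so their degrees are equal.

The same step lets us replace $K$ by any gain that shares a Lyapunov matrix with it. The stabilizing gains form a connected set: they are the image, under $(Q,Y)\mapsto YQ^{-1}$, of the convex set given by $Q\succ0$ and $AQ+BY+(AQ+BY)^{\mathsf T}\prec0$. Nearby gains share a Lyapunov matrix, so finitely many steps lead to $K'$.
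\end{proof}

\subsection{Adding an integrator}
\begin{lemma}\label{lem:int}
Let $\mu=(\mu_1,\mu_2)$ be smooth and stabilizing. Suppose it equals $Kx$ outside a compact set, with $A+BK$ Hurwitz. For large $\kappa$, the policy $(-\kappa(y-\mu_1(x)),\mu_2(x))$ is admissible for
\[
\dot x=Ax+B(y,u_2),\qquad\dot y=u_1,
\]
and has degree $\deg(\mu)$. The same holds with the roles of the two inputs exchanged.
\end{lemma}
\begin{proof}
The field $F_\mu$ has a bounded derivative, and it is globally exponentially stable by Lemma~\ref{lem:rob}(i). The converse theorem~\cite[Thm.~4.14]{khalil} then provides a $C^1$ function $V$ and constants $c_1,\dots,c_4>0$ with
\begin{gather*}
c_1|x|^2\leq V(x)\leq c_2|x|^2,\qquad|\nabla V(x)|\leq c_4|x|,\\
\langle\nabla V(x),F_\mu(x)\rangle\leq-c_3|x|^2 .
\end{gather*}
Put $e:=y-\mu_1(x)$. Then $\dot x=F_\mu(x)+B(e,0)$ and $\dot e=-\kappa e-D\mu_1(x)\dot x$. For some $C$ independent of $\kappa$,
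\[
\frac{\mathrm d}{\mathrm dt}(V+e^2)\leq-c_3|x|^2+C|x||e|-(2\kappa-C)e^2 .
\]
So the new policy is stabilizing for large $\kappa$. The same argument applies with $K$ in place of $\mu$. It yields a stabilizing linear policy at bounded distance from ours, which proves admissibility.

For the extended plant use the selection $((c,d_1),(\lambda d_1,d_2))$ in~\eqref{equ:psi}. Write $\psi_\mu=(\psi_1,\psi_2)$. After dividing its first component by $\kappa$, the new map is the member $s=1$ of the family
\[
(\psi_1+s\lambda d_1/\kappa,\ \psi_2),\qquad s\in[0,1].
\]
Let $|\mu(x)|\leq L|x|$. At a zero of this family we have $|d|\leq L|c|$, and hence $\lambda\leq\|A\|+L\|B\|$. For these $\lambda$, the map $\psi_\mu$ is bounded away from zero as $r\to0$ and as $r\to\infty$, because $A+BD\mu(0)$ and $A+BK$ are Hurwitz. At $\lambda=0$ the family equals $\psi_\mu\neq0$. So for large $\kappa$ all zeros stay in a compact subset of $(0,\infty)^2$, and the degree does not depend on $s$.
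\end{proof}

\begin{thebibliography}{99}
\bibitem{conley} C. Conley, \textit{Isolated Invariant Sets and the Morse Index}. AMS, 1978.
\bibitem{js} W. Jongeneel and R. Schwan, ``On continuation and convex Lyapunov functions,'' \textit{IEEE Trans. Automat. Contr.}, vol.~69, no.~10, pp.~6895--6906, 2024.
\bibitem{twist} W. Jongeneel, ``Asymptotic stability equals exponential stability---while you twist your eyes,'' \textit{Syst. Control Lett.}, vol.~208, 106324, 2026.
\bibitem{kvalheim} M. D. Kvalheim, ``Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions,'' arXiv:2503.10828, 2025.
\bibitem{morse} W. Jongeneel, ``On global Lyapunov functions being Morse,'' arXiv:2610.05626, 2026.
\bibitem{bu} J. Bu, A. Mesbahi and M. Mesbahi, ``On topological and metrical properties of stabilizing feedback gains: the MIMO case,'' arXiv:1904.02737, 2019.
\bibitem{hu} B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel and T. Ba\c{s}ar, ``Towards a theoretical foundation of policy optimization for learning control policies,'' arXiv:2210.04810, 2022.
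\bibitem{feng} H. Feng and J. Lavaei, ``On the exponential number of connected components for the feasible set of optimal decentralized control problems,'' in \textit{Proc. American Control Conf.}, 2019.
\bibitem{zheng} Y. Zheng, Y. Tang and N. Li, ``Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control,'' arXiv:2102.04393, 2021.
\bibitem{chen} C. X. Chen and A. Agazzi, ``A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls,'' arXiv:2112.07612, 2021.
\bibitem{furieri} L. Furieri, ``Characterizing all locally exponentially stabilizing controllers as a linear feedback plus learnable nonlinear Youla dynamics,'' arXiv:2601.02244, 2026.
\bibitem{kz} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko, \textit{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{coron} J.-M. Coron, ``A necessary condition for feedback stabilization,'' \textit{Syst. Control Lett.}, vol.~14, pp.~227--232, 1990.
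\bibitem{sa} R. Sepulchre and D. Aeyels, ``Homogeneous Lyapunov functions and necessary conditions for stabilization,'' \textit{Math. Control Signals Syst.}, vol.~9, pp.~34--58, 1996.
\bibitem{milnor} J. Milnor, \textit{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.
\bibitem{whitehead} G. W. Whitehead, ``On the homotopy groups of spheres and rotation groups,'' \textit{Ann. Math.}, vol.~43, pp.~634--640, 1942.
\bibitem{bpg} J. Bernussou, P. L. D. Peres and J. C. Geromel, ``A linear programming oriented procedure for quadratic stabilization of uncertain systems,'' \textit{Syst. Control Lett.}, vol.~13, pp.~65--72, 1989.
\bibitem{goebel} R. Goebel, A. R. Teel, T. Hu and Z. Lin, ``Conjugate convex Lyapunov functions for dual linear differential inclusions,'' \textit{IEEE Trans. Automat. Contr.}, vol.~51, no.~4, pp.~661--666, 2006.
\bibitem{brunovsky} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \textit{Kybernetika}, vol.~6, pp.~173--188, 1970.
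\bibitem{pinkus} A. Pinkus, ``Approximation theory of the MLP model in neural networks,'' \textit{Acta Numer.}, vol.~8, pp.~143--195, 1999.
\bibitem{khalil} H. K. Khalil, \textit{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
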